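# SOLUTIONS OF REGULARIZED TOTAL LEAST SQUARES WITH A COMMON MULTIPLIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized total least squares (RTLS) solution of $Ax\approx b$, with $n$ unknowns and an active constraint $\|Lx\|\le\delta$, satisfies Tikhonov-like normal equations in which $L^TL$ carries a multiplier $\lambda_L$. Renaut and Guo [*SIAM J. Matrix Anal. Appl.*, 26 (2005), pp. 457–476] stated that $\lambda_L$ and $\delta$ are monotonically related when these equations are positive definite, and based bisection and L-curve algorithms on this relation. We ask how many active bounds $\delta$ can share one $\lambda_L$. If $L^TL$ is a multiple of the identity, the answer is one. For every other $L$ the maximum over $A$ and $b$ is exactly $2n-1$, and the monotonicity statement fails. In contrast, the product $\lambda_L(1+\|x\|^2)$ never increases with $\delta$. If $L$ has full column rank and condition number $\kappa$, two bounds with a common multiplier differ by a factor of at most $(\kappa+\kappa^{-1})/2$, which is sharp. For the first-difference operator and sufficiently large $n$, an RTLS L-curve can interpolate any finite, positive, strictly decreasing data, with arbitrary negative slopes. Finally, the solutions with a given $\lambda_L$ and positive definite normal equations are all obtained from one linear eigenproblem of order $2n+1$.

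**Key words.** total least squares, regularization, Lagrange multiplier, L-curve, secular equation

**AMS subject classifications.** 65F22, 65F18, 90C32

**1. Introduction.** Let $A\in R^{m\times n}$ and $b\in R^m$ both contain errors, and let $L\in R^{p\times n}$ be nonzero. The regularized total least squares (RTLS) problem of Golub, Hansen, and O'Leary [5] is

$$\min\|[E,f]\|_F\quad\text{subject to}\quad (A+E)x=b+f,\quad \|Lx\|\le\delta, \tag{1.1}$$

where $\|\cdot\|$ is the 2-norm. Elimination of $E$ and $f$ gives

$$\min_x\ \phi(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2}\quad\text{subject to}\quad\|Lx\|\le\delta . \tag{1.2}$$

When the constraint is active, a solution satisfies [5, 13]

$$(A^TA+\lambda_II+\lambda_LL^TL)x=A^Tb,\qquad \lambda_I=-\phi(x),\qquad \lambda_L=\mu(1+\|x\|^2), \tag{1.3}$$

where $\mu$ is the Lagrange multiplier of $\|Lx\|^2\le\delta^2$ in (1.2). The graph of the optimal value against $\delta^2$ is the RTLS L-curve.

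For given $\delta$ the problem is well understood. Sima, Van Huffel, and Golub [14] solve it through quadratic eigenproblems, Renaut and Guo [13] and Lampe and Voss [9] through linear eigenproblems, and Beck, Ben-Tal, and Teboulle [3] by fractional programming. The choice of $\delta$ from the L-curve is treated in [10].

Less is known when $\lambda_L$ is given. In ordinary least squares the multiplier decreases strictly with $\delta$, so that either number can serve as the regularization parameter, and the squared residual is a convex function of $\delta^2$; see [7]. Renaut and Guo [13, Theorem 2.6] state the corresponding monotonicity for RTLS, assuming that the matrix in (1.3) is positive definite. They then locate $\delta$ by bisection on $\lambda_L$ and trace the L-curve by sweeping $\lambda_L$. It is known that the penalized function $\phi(x)+\mu\|Lx\|^2$ may have nonglobal local minimizers [2, 15]. That observation concerns $\mu$, however, and we know of no counterexample or count for $\lambda_L$.

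Here we ask to what extent $\lambda_L$ determines $\delta$. All solutions that we count are global solutions of (1.2), each for its own active bound. We show that at most $2n-1$ bounds can share a multiplier, and that this number is attained for every $L$ for which $L^TL$ is not a multiple of $I$ (Theorem 2.3). Thus the monotonicity statement fails for all such $L$. It can be repaired by one more factor $1+\|x\|^2$: the parameter

$$\nu=\lambda_L(1+\|x\|^2)=\mu(1+\|x\|^2)^2 \tag{1.4}$$

is always nonincreasing in $\delta$ (Theorem 2.1). We also determine how far apart two bounds with a common multiplier can be (Theorem 2.4). When $L$ has enough small and enough large singular values, finitely many values of the L-curve can be prescribed subject only to positivity and strict decrease, or finitely many values of $\lambda_L$ subject only to positivity (Theorem 2.5).

These results are proved in section 2. Their consequences for algorithms with fixed $\lambda_L$ are given in section 3, and section 4 contains an example that can be checked by hand.

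**2. Theoretical development.**

**2.1. Optimality conditions.** We write

$$M=[A,b]^T[A,b],\qquad K=L^TL,\qquad c=A^Tb,\qquad w(x)=1+\|x\|^2,\qquad t=\delta^2 .$$

We call $K$ *scalar* if it is a multiple of $I$. A bound $\delta>0$ is *active* if (1.2) has a solution and its optimal value $\rho=\rho(\delta)$ exceeds $\inf_x\phi(x)$. No rank or genericity assumption is imposed on $A$ or $b$.

The first lemma is the standard global optimality condition for one quadratic constraint; cf. [3, 11]. We include the proof because identity (2.2) is used repeatedly.

LEMMA 2.1. *Let $\delta>0$. The bound $\delta$ is active and $x$ solves (1.2) if and only if $\|Lx\|=\delta$ and, for some $\lambda>0$,*

$$J=A^TA-\phi(x)I+\lambda K\ \text{ is positive semidefinite},\qquad Jx=c. \tag{2.1}$$

*The number $\lambda=\lambda_L(\delta)$ is determined by $\delta$, and for all $z\in R^n$*

$$w(z)\big(\phi(z)-\phi(x)\big)+\lambda\big(\|Lz\|^2-\delta^2\big)=(z-x)^TJ(z-x). \tag{2.2}$$

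*Proof.* Suppose that $\|Lx\|=\delta$ and (2.1) holds. The left side of (2.2) is a quadratic in $z$ with Hessian $2J$, and it vanishes at $x$ together with its gradient. This proves (2.2), and hence the optimality of $x$. Moreover,

$$\nabla\phi(x)=-2\lambda Kx/w(x)\ne0, \tag{2.3}$$

so $\delta$ is active.

Conversely, let $\delta$ be active, and put $q_1(z)=w(z)(\phi(z)-\rho)$ and $q_2(z)=\|Lz\|^2-\delta^2$. These are quadratics, $q_2(0)<0$, and $q_2\le0$ implies $q_1\ge0$. Under these conditions the S-lemma [12] gives $\lambda\ge0$ with $q_1+\lambda q_2\ge0$ everywhere. Since $\rho>\inf\phi$, we have $\lambda>0$. Every solution $x$ therefore has $q_2(x)=0$ and minimizes $q_1+\lambda q_2$, which gives (2.1). Because $Kx\neq0$, no other $\lambda$ satisfies $Jx=c$. $\square$

An active bound is *regular* if $J$ is positive definite. This is the hypothesis of [13, Theorem 2.6]. By (2.2), the solution for a regular bound is unique.

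LEMMA 2.2. *All bounds near a regular bound are regular, and there $x$, $\rho$, and $\lambda=\lambda_L$ are smooth functions of $t$. With $w=w(x)$, their derivatives are the unique solution of*

$$J\dot x+(\dot\lambda K-\dot\rho I)x=0,\qquad 2x^TK\dot x=1,\qquad 2\lambda x^TK\dot x+w\dot\rho=0. \tag{2.4}$$

*In particular,*

$$\dot\rho=-\frac{\lambda}{w}=-\mu,\qquad \dot\lambda=-\frac{1+\eta}{2x^TKJ^{-1}Kx},\qquad\text{where}\quad \eta=\frac{2\lambda\,x^TKJ^{-1}x}{w}. \tag{2.5}$$

*Proof.* System (2.4) is the linearization of the equations

$$(A^TA-\rho I+\lambda K)x=c,\qquad x^TKx=t,\qquad \|Ax-b\|^2=\rho\, w(x).$$

Its homogeneous version gives first $\dot\rho=0$, then $\dot\lambda\,x^TKJ^{-1}Kx=0$, and hence $\dot\lambda=0$ and $\dot x=0$. The implicit function theorem provides a smooth branch on which $\lambda>0$ and $J$ remains positive definite. By Lemma 2.1 this branch consists of RTLS solutions. Solving (2.4) gives (2.5). $\square$

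REMARK 2.1. *The factor $w(1+\eta)/2$ occurs in the proof of [13, Theorem 2.6], whose conclusion requires it to be positive. But the product $KJ^{-1}$ need not have a nonnegative quadratic form. We shall see that $\eta<-1$ is possible.*

Now fix $\lambda>0$. Let $C=A^TA+\lambda K$, and let $\gamma$ be its smallest eigenvalue. For $\rho<\gamma$ put $x_\rho=(C-\rho I)^{-1}c$, and define the secular function

$$h(\rho)=w(x_\rho)\big(\phi(x_\rho)-\rho\big)=b^Tb-\rho-c^Tx_\rho-\lambda\|Lx_\rho\|^2 . \tag{2.6}$$

By Lemma 2.1, the regular bounds with multiplier $\lambda$ correspond one to one to the zeros $\rho<\gamma$ of $h$ with $Lx_\rho\ne0$, through $\delta=\|Lx_\rho\|$. At such a zero, (2.3) and $dx_\rho/d\rho=J^{-1}x_\rho$ give

$$\frac{d}{d\rho}\phi(x_\rho)=-\eta,\qquad h'(\rho)=-w(1+\eta). \tag{2.7}$$

Thus $h'(\rho)$ and $\dot\lambda$ have the same sign.

The next lemma allows us to design $h$ without regard to the definiteness of $M$.

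LEMMA 2.3. *Let $L$, $\lambda>0$, $\beta\in R$, $c\in R^n$, and a symmetric positive definite $C_0$ be given, and put $x(u)=(C_0+uI)^{-1}c$. There are a number $\rho_0$ and a nonsingular $[A,b]$ of order $n+1$ for which*

$$h(\rho_0-u)=\beta+u-c^Tx(u)-\lambda\|Lx(u)\|^2,\qquad u\ge0. \tag{2.8}$$

*Each zero $u\ge 0$ with $Lx(u)\ne0$ gives a regular bound with solution $x(u)$, multiplier $\lambda$, and $J=C_0+uI$.*

*Proof.* Choose $\rho_0$ so large that

$$M=\begin{pmatrix}C_0-\lambda K&c\\c^T&\beta\end{pmatrix}+\rho_0I$$

is positive definite, and let $[A,b]$ be its Cholesky factor. Then $C=C_0+\rho_0I$, and (2.6) applies. $\square$

We shall also use the following elementary fact. If $d^Tg>0$, then

$$C_0=\frac{gg^T}{d^Tg}+I-\frac{dd^T}{d^Td}\quad\text{is positive definite and}\quad C_0d=g. \tag{2.9}$$

**2.2. A monotone parameter.** For an active bound $\delta_i$ we denote a solution by $x_i$, and the associated quantities by $t_i,\rho_i,\lambda_i,w_i,\nu_i$, and $J_i$. We test each of two solutions in the optimality inequality of the other, as is done for fixed $\delta$ in [13, Lemma 2.5].

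THEOREM 2.1. *If $\delta_1<\delta_2$ are active, then*

$$\frac{\lambda_2}{w_1}\le\frac{\rho_1-\rho_2}{t_2-t_1}\le\frac{\lambda_1}{w_2}. \tag{2.10}$$

*Hence $\rho_1>\rho_2$ and $\nu_1\ge\nu_2$. If either bound is regular, then $\nu_1>\nu_2$.*

*Proof.* Let $d=x_2-x_1\ne0$. Two applications of (2.2) give

$$\lambda_1(t_2-t_1)-w_2(\rho_1-\rho_2)=d^TJ_1d,\qquad w_1(\rho_1-\rho_2)-\lambda_2(t_2-t_1)=d^TJ_2d .$$

Both right sides are nonnegative, which is (2.10). One of them is positive if either bound is regular. Multiplication of (2.10) by $w_1w_2$ gives the statements on $\nu$. $\square$

For nonscalar $K$, no essentially different combination of $\lambda_L$ and $\|x\|$ has this property.

THEOREM 2.2. *Let $K$ be nonscalar, and let $F(\lambda,w)$ be continuously differentiable for $\lambda>0$, $w>1$. Suppose that, for all $A$ and $b$, the derivative of $F(\lambda_L,w(x))$ with respect to $t$ is nonpositive at every regular bound. Then $F(\lambda,w)=f(\lambda w)$ for a nondecreasing function $f$.*

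*Proof.* Fix $\lambda>0$, $w>1$, and any numbers $\dot\lambda,\dot w$ with $w\dot\lambda+\lambda\dot w<0$. Choose $x$ with $w(x)=w$ that is not an eigenvector of $K$. Since $x$ and $Kx$ are independent, there is a vector $d$ with $2x^TKd=1$ and $2x^Td=\dot w$. The vector $g=-(\dot\lambda K+(\lambda/w)I)x$ satisfies

$$d^Tg=-\tfrac12(\dot\lambda+\lambda\dot w/w)>0 .$$

Take $C_0$ from (2.9), and apply Lemma 2.3 with $c=C_0x$ and $\beta=c^Tx+\lambda\|Lx\|^2$. Then $x$ is the solution for a regular bound, with $J=C_0$, and (2.4) is solved by $\dot x=d$, $\dot\rho=-\lambda/w$, and the given $\dot\lambda$.

It follows that $F_\lambda\dot\lambda+F_w\dot w\le0$ whenever $w\dot\lambda+\lambda\dot w<0$. Thus $\nabla F$ is everywhere a nonnegative multiple of $\nabla(\lambda w)$. The level curves of $\lambda w$ are connected, and the result follows. $\square$

**2.3. Bounds with a common multiplier.** Our upper estimate uses the constant matrix

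$$H=\begin{pmatrix}C&0&c\\-\lambda K&C&0\\c^T&c^T&b^Tb\end{pmatrix} \tag{2.11}$$

of order $2n+1$. Secular equations for constraints on a sphere or an ellipsoid are linearized in a similar way in [1, 4].

LEMMA 2.4. *For $\rho<\gamma$,*

$$\det(H-\rho I)=\det(C-\rho I)^2\,h(\rho). \tag{2.12}$$

*If some regular bound has multiplier $\lambda$, then at most $2n$ eigenvalues of $H$, counted with algebraic multiplicity, lie in $(-\infty,\gamma]$.*

*Proof.* The inverse of the leading $2n\times2n$ block of $H-\rho I$ maps $(c,0)$ to $(x_\rho,\ \lambda(C-\rho I)^{-1}Kx_\rho)$. The Schur complement of this block is therefore $h(\rho)$, which proves (2.12).

A regular bound supplies an eigenvalue $\rho_*<\gamma$, and (2.6) shows that $\rho_*<b^Tb$. If the other $2n$ eigenvalues were also in $(-\infty,\gamma]$, we would have

$$\operatorname{tr}H<b^Tb+2n\gamma\le b^Tb+2\operatorname{tr}C=\operatorname{tr}H.\qquad\square$$

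The lower estimate uses a polygonal path with mutually orthogonal edges, whose vertices lie on the surface $\|Lx\|=1$ until the last edge, which ends at the origin.

LEMMA 2.5. *If $K$ is nonscalar, there are mutually orthogonal vectors $p_1,\dots,p_n$ with $Lp_i\ne0$ such that $v_i=p_i+\dots+p_n$ satisfies $\|Lv_i\|=1$ for every $i$.*

*Proof.* We construct $p_n,p_{n-1},\dots,p_1$ in turn, maintaining the condition

$$Kv_i\notin V_i=\operatorname{span}\{p_i,\dots,p_n\}\qquad(i\ge2). \tag{2.13}$$

For $p_n$ take a nonzero vector that is not an eigenvector of $K$, scaled so that $\|Lp_n\|=1$.

Suppose that $p_{i+1},\dots,p_n$ have been chosen. Let $g\ne0$ be the orthogonal projection of $Kv_{i+1}$ onto $V_{i+1}^\perp$. If $e\in V_{i+1}^\perp$ and $e^Tg\ne0$, then $e^TKv_{i+1}\ne0$, so $Le\ne0$. The vector

$$p_i=-2\,\frac{e^Tg}{e^TKe}\,e$$

then satisfies $Lp_i\ne0$ and $\|L(v_{i+1}+p_i)\|=\|Lv_{i+1}\|=1$. For $i=1$ take $e=g$.

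For $i\ge2$ we must also arrange (2.13). Choose orthonormal vectors $f_1=g/\|g\|$ and $f_2$ in $V_{i+1}^\perp$, and let $k_{rs}=f_r^TKf_s$. Note that $k_{11}>0$. Take $e=f_1+\xi f_2$. The vector $f=f_2-\xi f_1$ is orthogonal to $V_i$, and

$$(e^TKe)\,f^TKv_i=-\|g\|\,\big(k_{22}\xi^3+(2k_{22}-k_{11})\xi+2k_{12}\big).$$

Since $k_{11}>0$, this polynomial in $\xi$ is not identically zero. Any $\xi$ that is not a root gives (2.13). $\square$

THEOREM 2.3. *Let $L\ne0$ have $n$ columns, and let $\lambda>0$.*

1. *For all $A$ and $b$, at most $2n-1$ active bounds have $\lambda_L(\delta)=\lambda$.*
2. *If $K$ is scalar, at most one does.*
3. *If $K$ is nonscalar, there is a nonsingular $[A,b]$ of order $n+1$ for which exactly $2n-1$ do. All of them are regular, and $d\lambda_L/d\delta>0$ at $n-1$ of them. These properties persist under small perturbations of $A$, $b$, and $\lambda$.*

*Proof.*

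1\. By Lemma 2.1 and Theorem 2.1, the bounds in question have distinct optimal values $\rho\le\gamma$. If none is regular, there is at most one. Otherwise Lemma 2.4 applies, and we distinguish two cases.

Suppose that $c$ is not orthogonal to the null space of $C-\gamma I$. Then $(C-\gamma I)x=c$ is inconsistent, so $\rho=\gamma$ does not occur. By (2.6), $h(\rho)\to+\infty$ as $\rho\to-\infty$, and $h(\rho)\to-\infty$ as $\rho\uparrow\gamma$. The number of zeros of $h$ below $\gamma$, counted with multiplicity, is thus odd. It is at most $2n$, and hence at most $2n-1$.

Suppose that $c$ is orthogonal to this null space. Then $h$ is bounded as $\rho\uparrow\gamma$, and by (2.12) $\gamma$ is at least a double eigenvalue of $H$. This leaves at most $2n-2$ bounds with $\rho<\gamma$, and at most one has $\rho=\gamma$.

2\. If $K$ is scalar, $w(x)$ increases strictly with $\delta$. By Theorem 2.1, $\lambda_L=\nu/w$ decreases strictly.

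3\. Multiplying $[A,b]$ by $s\ne0$ preserves the solutions and multiplies every multiplier by $s^2$. It therefore suffices to treat one value of $\lambda$.

Take $p_i$ and $v_i$ from Lemma 2.5, and put $v_{n+1}=0$. For $0<\epsilon<1$ let $C_0$ have eigenvectors $p_i$ and eigenvalues $\alpha_i=\epsilon^{2(n-i)}$, and let $c=\sum_i\alpha_ip_i$. Then

$$x(u)=\sum_{i=1}^n\frac{\alpha_i}{\alpha_i+u}\,p_i .$$

As $\epsilon\to0$,

$$x(\epsilon\alpha_i)\to v_i,\qquad x(\alpha_i)\to m_i=\tfrac12(v_i+v_{i+1}).$$

The parallelogram law gives $\|Lm_i\|^2\le1-\|Lp_i\|^2/4<1$. Choose $\tau$ with $\max_i\|Lm_i\|^2<\tau<1$. Then fix $\epsilon$ so small that $\tau-\|Lx(u)\|^2$ alternates strictly in sign at the $2n$ points

$$\epsilon\alpha_1<\alpha_1<\epsilon\alpha_2<\alpha_2<\dots<\epsilon\alpha_n<\alpha_n .$$

Apply Lemma 2.3 with $\beta=\lambda\tau$. Uniformly for $0\le u\le1$,

$$\lambda^{-1}h(\rho_0-u)=\tau-\|Lx(u)\|^2+O(\lambda^{-1}).$$

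For large $\lambda$ the signs still alternate, so $h$ has $2n-1$ distinct zeros. At each of them $\|Lx(u)\|^2=\tau+O(\lambda^{-1})>0$. They give $2n-1$ regular bounds with multiplier $\lambda$.

Since $c^Tp_1\neq0$, the first case of part 1 shows that these zeros are simple and that there are no others below $\gamma$. They therefore persist under small perturbations. Finally, $h$ is positive near $-\infty$, so $h'>0$ at the second, fourth, $\dots$, $(2n-2)$th zero. By (2.5) and (2.7), $\dot\lambda>0$ there. $\square$

REMARK 2.2. *The maximum $2n-1$ does not depend on the rank of $L$ or on the number of its distinct singular values. For $n\ge2$ it is attained for the first-difference operator, for a single nonzero row, and for every nonscalar $K$, however close to $I$.*

**2.4. Separation of bounds with a common multiplier.** The condition number of $L$ does control how far apart these bounds can be. Let $\kappa^2$ be the ratio of the largest to the smallest eigenvalue of $K$, and put

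$$r_*=\tfrac12(\kappa+\kappa^{-1}),$$

with $r_*=\infty$ if $K$ is singular. We use the Kantorovich inequality [8]: if $S$ is symmetric positive definite with condition number at most $\kappa$, then $\|Sz\|\,\|S^{-1}z\|\le r_*\|z\|^2$ for all $z$.

THEOREM 2.4. *If $\delta_1<\delta_2$ are active and $\lambda_1\le\lambda_2$, then $\delta_2/\delta_1\le r_*$. Conversely, for every $L\neq0$ and every $r$ with $1<r<r_*$, there are $A$ and $b$ having two regular bounds with $\lambda_1=\lambda_2$ and $\delta_2/\delta_1=r$.*

*Proof.* For the first statement we may assume that $K$ is nonsingular. By Theorem 2.1,

$$P=J_2-J_1=(\lambda_2-\lambda_1)K+(\rho_1-\rho_2)I$$

is positive definite. From $J_1x_1=J_2x_2$ we obtain $Px_2=J_1(x_1-x_2)$, and so $(x_1-x_2)^TPx_2\ge0$.

The matrices $P$ and $K$ commute. Put $z_i=P^{1/2}x_i$ and $S=K^{1/2}P^{-1/2}$, so that $\|Sz_i\|=\delta_i$. The eigenvalues of $S^2$ are $\psi(k)=k/((\lambda_2-\lambda_1)k+\rho_1-\rho_2)$, where $k$ runs over the eigenvalues of $K$. Since $\psi(k)$ increases and $\psi(k)/k$ does not, $S$ has condition number at most $\kappa$. Therefore

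$$\delta_2\|z_2\|^2\le\delta_2\,z_1^Tz_2\le\delta_1\|Sz_2\|\,\|S^{-1}z_2\|\le\delta_1r_*\|z_2\|^2 .$$

For the converse it suffices to find $x_1,x_2$ with

$$\|Lx_2\|=r\|Lx_1\|>0,\qquad (x_1-x_2)^Tx_2>0. \tag{2.14}$$

Indeed, (2.9) then gives $C_0$ with $C_0(x_1-x_2)=x_2$. With $c=C_0x_1$ we have $x(0)=x_1$ and $x(1)=x_2$. Both $u=0$ and $u=1$ are zeros of (2.8) if

$$\lambda=\frac{1+x_1^Tx_2}{\|Lx_2\|^2-\|Lx_1\|^2}>0,\qquad\beta=c^Tx_1+\lambda\|Lx_1\|^2 .$$

If $K$ is nonsingular, let $x_2$ be the normalized sum of unit eigenvectors for its two extreme eigenvalues. Then $(x_2^TKx_2)(x_2^TK^{-1}x_2)=r_*^2$, and (2.14) holds for

$$x_1=\frac{r_*}{r}\,\frac{K^{-1}x_2}{x_2^TK^{-1}x_2}.$$

If $K$ is singular, take orthonormal $e,f$ with $Le=0$ and $Lf\ne0$. Then (2.14) holds for $x_1=2e+f/r$ and $x_2=e+f$. $\square$

**2.5. Prescribed L-curves and multipliers.** By (2.5), the L-curve has slope $-\nu/w^2$. A rapid decrease of $w$ can therefore conceal the monotonicity of $\nu$. We now show that, when $L$ has enough small and enough large singular values, it can do so completely. The result is in the spirit of the theorem of Greenbaum, Pták, and Strakoš [6] on GMRES convergence curves.

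THEOREM 2.5. *Let $0<\delta_1<\dots<\delta_k$, and prescribe either*

(a) *values $\rho_1>\dots>\rho_k>0$ and arbitrary $\mu_1,\dots,\mu_k>0$, or*

(b) *arbitrary $\lambda_1,\dots,\lambda_k>0$.*

*There is an $\epsilon_0\in(0,1)$, depending only on these data, with the following property. If $K$ has at least $k$ eigenvalues in $[0,\epsilon_0]$ and at least $k$ in $[1,\infty)$, then there is a nonsingular $[A,b]$ of order $n+1$ for which every $\delta_j$ is regular and has the prescribed values of $\rho$ and $\mu$ in case* (a), *or of $\lambda_L$ in case* (b).

*Proof.* We construct the Gram matrices of the solutions first, and then $M$.

*Step 1: scales.* For small $\epsilon>0$ complete the data as follows:

$$\begin{aligned}&\text{(a)}\quad g_j=1,&&w_j=\epsilon^{\,j-k-1},&&\lambda_j=\mu_jw_j;\\&\text{(b)}\quad g_j=\epsilon^{3(k+1-j)},&&w_j=\epsilon/g_j,&&\rho_j=1-g_j.\end{aligned}$$

In both cases, as $\epsilon\to0$, every $\rho_j$ has a positive limit and every $w_j\to\infty$. For $i<j$, the ratio $(\rho_i-\rho_j)/g_j$ has a positive limit, $g_i\le g_j$, and

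$$w_j=o(w_i),\qquad g_jw_j=o(\lambda_i),\qquad\lambda_j=o\big(g_j\sqrt{w_iw_j}\big). \tag{2.15}$$

*Step 2: Gram matrices.* Let $t_j=\delta_j^2$, and let $\mathbf 1$ be the vector of ones. Define symmetric matrices $W,T,R$ of order $k$ by

$$W_{ii}=w_i,\qquad W_{il}=\frac{\lambda_l(t_l-t_i)}{\rho_i-\rho_l}\quad(i<l),\qquad T_{il}=t_i,\quad R_{il}=\rho_iW_{il}\quad(i\le l).$$

The matrix $T$ is positive definite, because $z^TTz=\sum_j(t_j-t_{j-1})(z_j+\dots+z_k)^2$ with $t_0=0$. By (2.15), $W_{il}=o(\sqrt{w_iw_l})$ for $i\ne l$. Scaling on both sides by $\operatorname{diag}(w_i^{-1/2})$ shows that $R$ and $G=W-\mathbf 1\mathbf 1^T$ are positive definite for small $\epsilon$, and that $\|G^{-1}\|\to0$.

For each $j$ let

$$S^{(j)}=R-\rho_jW+\lambda_j(T-t_j\mathbf 1\mathbf 1^T),$$

so that

$$S^{(j)}_{il}=(\rho_i-\rho_j)W_{il}+\lambda_j(t_i-t_j)\qquad(i\le l). \tag{2.16}$$

Row and column $j$ of $S^{(j)}$ vanish by the definition of $W$. We claim that the remaining principal submatrix is positive definite for small $\epsilon$. Put $d_i=g_jw_i$ for $i<j$ and $d_i=\lambda_j$ for $i>j$, and divide (2.16) by $\sqrt{d_id_l}$. Note that $\lambda_j=o(d_i)$ for $i<j$, by (2.15). There are three cases.

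- If $i\le l<j$, the second term tends to zero. The first tends to zero for $i<l$ and to a positive number for $i=l$.
- If $i<j<l$, the second term is $O(\sqrt{\lambda_j/d_i})$, and the first is $o(\sqrt{g_jw_l/\lambda_j})$. Both tend to zero, since $g_jw_l\le g_lw_l=o(\lambda_j)$.
- If $j<i\le l$, the first term is $O(g_iw_i/\lambda_j)=o(1)$, and the second equals $t_i-t_j$.

The limit is block diagonal. One block is a positive diagonal matrix, and the other has the same form as $T$, with $t_i-t_j$ in place of $t_i$. This proves the claim.

Fix $\epsilon$ so small that all these definiteness properties hold and that $K_0=G^{-1/2}TG^{-1/2}$ has norm less than one. Let $\epsilon_0$ be the smallest eigenvalue of $K_0$.

*Step 3: the solutions.* From an orthonormal eigenbasis of $K$, form $k$ disjoint pairs, each with one eigenvalue at most $\epsilon_0$ and one at least $1$. In the plane of the $j$th pair choose a unit vector whose Rayleigh quotient for $K$ is the $j$th eigenvalue of $K_0$. These vectors are orthonormal and $K$-orthogonal. An orthogonal change of basis in their span gives $Q\in R^{n\times k}$ with $Q^TQ=I$ and $Q^TKQ=K_0$.

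Let $x_1,\dots,x_k$ be the columns of $QG^{1/2}$. Put $y_j=(x_j^T,-1)^T$, $Y=[y_1,\dots,y_k]$, and $N_j=\operatorname{diag}(K,-t_j)$. Then

$$Y^TY=W,\qquad Y^TN_jY=T-t_j\mathbf 1\mathbf 1^T .$$

In particular, $Y$ has full column rank, $w(x_j)=w_j$, and $\|Lx_j\|=\delta_j$.

*Step 4: the data.* Following the eigenproblem formulation of [13], we make $(\rho_j,y_j)$ the smallest eigenpair of $M+\lambda_jN_j$. Let $Z$ have columns $\rho_jy_j-\lambda_jN_jy_j$. Since column $j$ of $S^{(j)}$ vanishes, $Y^TZ=R$. With $Y^+$ the pseudoinverse, the symmetric matrix

$$M=ZY^++(ZY^+)^T-(Y^+)^TRY^++s(I-YY^+)$$

satisfies $MY=Z$ for every $s$. Thus $B_j=M+\lambda_jN_j-\rho_jI$ satisfies $B_jy_j=0$ and $Y^TB_jY=S^{(j)}$, while $Y^TMY=R$.

By Step 2 and a Schur complement, for large $s$ the matrix $M$ is positive definite, and each $B_j$ is positive definite on

$$\operatorname{span}\{y_i:i\ne j\}\oplus\operatorname{range}(Y)^\perp .$$

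This subspace is a complement of $y_j$. Hence $B_j$ is positive semidefinite, with null space spanned by $y_j$.

Let $[A,b]$ be the Cholesky factor of $M$. The last entry of $y_j$ is nonzero, so the leading block $J_j=A^TA-\rho_jI+\lambda_jK$ of $B_j$ is positive definite. From $B_jy_j=0$ and $y_j^TN_jy_j=0$ we obtain $J_jx_j=c$ and $\phi(x_j)=\rho_j$. Lemma 2.1 and $\mu=\lambda_L/w$ complete the proof. $\square$

For the first-difference operator $(Lx)_i=x_i-x_{i+1}$, the eigenvalues of $K$ are $4\sin^2(j\pi/(2n))$, $0\le j<n$. Theorem 2.5 therefore applies to it for all sufficiently large $n$.

COROLLARY 2.6. *Every positive, continuous, nonincreasing function on a compact interval in $(0,\infty)$ is a uniform limit of optimal value functions $\rho(\delta)$ of RTLS problems with first-difference operators, all bounds in the interval being active. The dimension $n$ varies along the sequence.*

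*Proof.* Sample the function on a fine grid $\delta_1<\dots<\delta_k$ containing the endpoints, perturb the values slightly to make them strictly decreasing, and apply Theorem 2.5(a). For $\delta_1\le\delta\le\delta_k$, identity (2.2) at $x_1$ shows that the feasible points with $\phi\le\rho_1$ form a nonempty compact set. Hence the minimum is attained, and $\rho(\delta)\ge\rho_k>\inf\phi$. The monotonicity of $\rho$ controls the error between grid points. $\square$

REMARK 2.3. *The number $s$ in Step 4 may be arbitrarily large. Thus these curves occur even when the corrections $\|[E,f]\|_F=\sqrt{\rho}$ are arbitrarily small relative to $\|[A,b]\|$.*

**3. Computational considerations.**

**3.1. Iteration with fixed $\lambda_L$.** The inner iteration of [13, Algorithm 4] alternates between the first two equations in (1.3). In our notation it is the case $\omega=1$ of

$$\rho^{(j+1)}=\rho^{(j)}+\omega\big(\phi(x_{\rho^{(j)}})-\rho^{(j)}\big),\qquad\omega>0. \tag{3.1}$$

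THEOREM 3.1. *Let $\delta$ be regular, with optimal value $\rho$, and consider (3.1) for $\lambda=\lambda_L(\delta)$.*

1. *If $d\lambda_L/d\delta>0$, then $\rho$ is a repelling fixed point for every $\omega>0$.*
2. *If the smallest eigenvalue of $J$ is at least $2\|[A,b]\|\sqrt\rho$, then $d\lambda_L/d\delta<0$, and $\rho$ is an attracting fixed point for $0<\omega\le1$.*

*Proof.* By (2.7), the iteration map has derivative $1-\omega(1+\eta)$ at $\rho$. The first statement follows from (2.5).

For the second, let $y=(x^T,-1)^T$. The first $n$ entries of $(M-\rho I)y$ form the vector $-\lambda Kx$. Since $y^TMy=\rho w$,

$$\lambda^2\|Kx\|^2\le y^TM^2y-\rho^2w\le\|[A,b]\|^2\rho w .$$

Hence

$$|\eta|\le2\|[A,b]\|\sqrt\rho\,\|J^{-1}\|\,\frac{\|x\|}{\sqrt w}<1 ,$$

which gives both assertions. $\square$

Thus (3.1) is repelled from every regular arc of the L-curve on which $d\lambda_L/d\delta>0$, and damping does not help.

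**3.2. All regular solutions for a given $\lambda_L$.** Lemma 2.4 replaces this iteration by an eigenproblem whose matrix does not depend on the solution.

ALGORITHM 1 (RTLS: All regular solutions for a given $\lambda_L>0$).

1. Form $C=A^TA+\lambda_LL^TL$ and find its smallest eigenvalue $\gamma$.
2. Find the real eigenvalues $\rho<\gamma$ of the matrix $H$ in (2.11).
3. For each of them solve $(C-\rho I)x=A^Tb$. If $Lx\ne0$, return $x$, $\delta=\|Lx\|$, and $\lambda_I=-\rho$.

By (2.6) and (2.12), in exact arithmetic the output consists of precisely the regular bounds with multiplier $\lambda_L$, together with their solutions. The work is one symmetric eigendecomposition of order $n$, one nonsymmetric eigenvalue computation of order $2n+1$, and $O(n^2)$ operations for each solve. The outputs for different values of $\lambda_L$ can be merged in order of increasing $\delta$. Theorem 2.1 then provides a check, since $\nu$ must decrease strictly.

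**4. A numerical example.** Let $n=2$, $L=[1,-1]$, and

$$M=\begin{pmatrix}14&14&3\\14&16&12\\3&12&98\end{pmatrix}.$$

The leading principal minors are $14$, $28$, and $1592$, so $M=[A,b]^T[A,b]$ for a nonsingular $[A,b]$. For $\lambda_L=14$ we have $C=\operatorname{diag}(28,30)$. With $a=28-\rho$,

$$x_\rho=\Big(\frac3a,\ \frac{12}{a+2}\Big)^T,\qquad a^2(a+2)^2h(\rho)=(a-1)(a-2)(a^3+77a^2+360a-252).$$

The cubic has exactly one positive root, $a\approx0.6177$. Hence there are $2n-1=3$ regular bounds with $\lambda_L=14$. They are listed in Table 4.1.

TABLE 4.1. *Three global RTLS solutions with $\lambda_L=14$. The first row is rounded, and the others are exact.*

| $\delta$ | $\rho=-\lambda_I$ | $x^T$ | $\nu$ | $\eta$ |
|---|---|---|---|---|
| $0.272$ | $27.382$ | $(4.857,\ 4.584)$ | $638.4$ | $1.02$ |
| $1$ | $27$ | $(3,\ 4)$ | $364$ | $-70/39$ |
| $3/2$ | $26$ | $(3/2,\ 3)$ | $343/2$ | $0$ |

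At $\delta=1$ the matrix $J=\operatorname{diag}(1,3)$ is positive definite, and (2.5) gives

$$\frac{d\|Lx\|^2}{d\lambda_L}=\frac{104}{31}>0,\qquad\frac{d\phi}{d\lambda_L}=-\frac{56}{31}<0 .$$

Both signs are opposite to those stated in [13, Theorem 2.6]. Of the three solutions, only the last attracts the undamped iteration (3.1). The parameter $\nu$ decreases down the table, as Theorem 2.1 requires.

**5. Conclusions.** We have determined the extent to which the multiplier of the RTLS normal equations identifies an active bound $\delta$.

1. It identifies $\delta$ for all data if and only if $L^TL$ is scalar. For every other $L$, the largest number of active bounds with a common multiplier is $2n-1$.
2. The parameter $\lambda_L(1+\|x\|^2)$ is nonincreasing on the active bounds and strictly decreasing on the regular ones.
3. If $L$ has full column rank, $\lambda_L$ decreases whenever an active bound is replaced by another that is more than $(\kappa+\kappa^{-1})/2$ times as large. This factor cannot be reduced.
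4. For first-difference operators of growing dimension, RTLS L-curves approximate every positive, continuous, nonincreasing curve on a compact interval of positive bounds.

The convergence theory for fixed $\delta$ in [9, 13] rests on a different monotonicity property and is not affected. Our constructions describe the worst case, and we have not studied how often several solutions occur for discretized integral equations with random noise. The sign of $1+\eta$ detects a rising arc at any regular solution, and Algorithm 1 finds the other regular solutions with the same multiplier.
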